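# Multicopter attitude control with latency: stable cycles at 180° and the role of tilt prioritization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attitude controllers with a discontinuity at 180° are used to keep a multicopter from lingering at large errors. We study what happens when such a controller is sampled and its commands arrive late. The input is the unsaturated angular acceleration, the latency is a fixed multiple $\lambda>0$ of the sampling period, and the sampling period is sufficiently small. For every $\lambda$, the rotation vector controller with equal gains on all axes holds the vehicle upside down forever from an open set of initial states, without any noise. The smooth skew-symmetric controller, by contrast, converges from almost every state if $\lambda<1$. Our main result concerns Mueller's tilt-prioritizing controller. For any positive amount of prioritization and $\lambda<1/\sqrt2$, almost every solution converges either to the desired attitude or to a stable cycle with zero tilt and reversed heading. In this range, prioritization restores almost-global recovery of the thrust direction, but not of the heading.

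## I. Introduction

A multicopter that has been knocked over must restore its thrust direction quickly. No continuous static feedback stabilizes an attitude globally [1], and the widely used skew-symmetric controller [2] can spend an arbitrarily long time near a 180° error. Mueller [3] identified this as a safety problem. He recommended feedback proportional to the rotation vector [4] instead, and introduced a law that adds a term proportional to the tilt error. Both laws are discontinuous at 180°, and push away from that error on either side. Other tilt-prioritizing laws are given in [5], [6].

The analysis of [3] is in continuous time, whereas a flight controller works on samples and needs time to respond. We ask whether these two laws still recover the vehicle when so implemented, and whether the tilt term affects the answer.

Several related effects are known. Mayhew, Sanfelice and Teel [7] showed that arbitrarily small measurement noise, chosen adversarially, can hold a memoryless discontinuous quaternion controller near 180°, and they removed this defect with hysteresis. Sample-and-hold implementations of discontinuous feedback, and their robustness, are treated in [8], [9]. The closest work is by Samiei and Butcher [10]. They simulated a spacecraft tumbling about one axis with a 0.5 s measurement delay, and observed persistent chattering where the modified Rodrigues parameters switch. They did not analyze its stability. The underlying scalar mechanism is familiar from relay systems [11] and from overflow oscillations in digital filters [12].

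This paper makes two contributions. First, it proves that oscillations about 180° attract open sets in the full three-axis dynamics, with no noise and with arbitrarily small sampling period and latency. Second, for latencies below $1/\sqrt2$ sampling periods and sufficiently fast sampling, it determines the limit of almost every solution under the tilt-prioritizing law. We know of no earlier classification of this kind for a discontinuous attitude law with latency.

Section II states the problem and Section III analyzes the controllers. Section IV gives the size of the oscillations, and Section V concludes.

## II. Problem formulation

### A. Dynamics

We use the model of [3] with a constant desired attitude. The attitude error $R\in\mathrm{SO}(3)$ and the angular velocity $\omega$ satisfy

$$\dot R=R\,S(\omega),\qquad \dot\omega=\alpha, \tag{1}$$

where $S(x)y=x\times y$ and the angular acceleration $\alpha$ is the input. Let $\rho\in[0,\pi]$ and $n$ be the angle and axis of $R$. With thrust axis $e_3$, the tilt angle and tilt axis are

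$$\rho_r=\arccos(e_3^TRe_3)\le\rho,\qquad n_r=\frac{(R^Te_3)\times e_3}{\sin\rho_r}.$$

Fix $0<k_y\le k_r$ and $K_\omega=\mathrm{diag}(d_r,d_r,d_y)>0$, and put $K_R=\mathrm{diag}(k_r,k_r,k_y)$. The skew-symmetric law and Mueller's law are, respectively,

$$\kappa(R,\omega)=-K_\omega\omega-K_R\sin\rho\;n, \tag{2}$$

$$\kappa(R,\omega)=-K_\omega\omega-k_y\rho\,n-(k_r-k_y)\rho_r n_r. \tag{3}$$

For $k_y=k_r$, law (3) is rotation vector control. At $\rho=\pi$ we assign to (3) any of its limiting values. No result below depends on this choice.

### B. Control problem

The state is sampled at $t_j=jh$, and each command takes effect after a latency $\lambda h$:

$$u_j=\kappa(R(t_j),\omega(t_j)),\qquad \alpha(t)=u_j\quad\text{for }t_j+\lambda h\le t<t_{j+1}+\lambda h. \tag{4}$$

The closed-loop state at $t_j$ consists of $R(t_j)$, $\omega(t_j)$ and the pending commands $U_j=(u_{j-1},\dots,u_{j-M})$, where $M=\lceil\lambda\rceil$. Open sets and null sets always refer to this state space, $\mathrm{SO}(3)\times\mathbb R^3\times\mathbb R^{3M}$, with its usual volume. We write $F$ for the map that advances the state by one sample, and set

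$$N=\lfloor\lambda\rfloor+1.$$

The gains and $\lambda>0$ are fixed throughout. "For small $h$" means for all $h$ below a positive threshold that does not depend on the initial state. The letters $c$ and $C$ denote positive constants independent of $h$. The problem is to find the limits of the solutions of (1), (4) for small $h$.

## III. Controllers

### A. Common properties

The velocity $\hat\omega_j=\omega(t_j+\lambda h)$ is determined by the state at $t_j$, and satisfies $\hat\omega_{j+1}=\hat\omega_j+hu_j$. We use $(X_j,U_j)$ as the state, where $X_j=(R(t_j),\hat\omega_j)$.

The first lemma is an averaging statement. Let $L\ge M$ laws, each smooth near $(R_*,0)$, be used in (4) in a prescribed cyclic order, and let $\Pi$ be the resulting $L$-step map. Assume that their mean $\bar\kappa$ vanishes at $(R_*,0)$. Take local coordinates with $X=0$ at this point, and let $\mathcal D$ be the Jacobian there of (1) with $\alpha=\bar\kappa$.

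**Lemma 1.**

(i) *If $\mathcal D$ is Hurwitz, there is a closed neighborhood $\mathcal B$ of $0$, independent of $h$, with the following property. For each sufficiently large $C_0$ and small $h$, the map $\Pi$ is a contraction of $\mathcal B\times\{|U|\le C_0\}$ into itself, in a suitable norm.*

(ii) *At a state with $X=O(h)$ and $U=O(1)$, six eigenvalues of $D\Pi$ are $1+Lh(\nu+o(1))$, where $\nu$ runs through the eigenvalues of $\mathcal D$. The others tend to zero with $h$.*

*Proof.* Let $\bar F$ be the vector field (1) with $\alpha=\bar\kappa$. The commands $U_j$ affect $u_j$ only through $\omega(t_j)=\hat\omega_j+O(h)$. Taylor expansion in $h$ therefore gives

$$X^+=X+Lh\bar F(X)+O(h^2),\qquad U^+=\mathcal U(X)+O(h), \tag{5}$$

where $\mathcal U$ is smooth and the estimates hold in $C^1$ on compact sets.

For (i), choose a quadratic Lyapunov norm for $\mathcal D$. On a small ball $\mathcal B$ in this norm, $\|I+Lh\,D\bar F\|\le1-ch$. Hence $\|X^+\|\le(1-ch)\|X\|+Ch^2$, and the stated set is invariant. For the difference of two states and $0<\beta<1$,

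$$\|\Delta X^+\|+\beta h|\Delta U^+|\le(1-ch+C\beta h+Ch^2)\|\Delta X\|+Ch^2|\Delta U|.$$

Choosing first $\beta$ and then $h$ small gives a contraction in the norm $\|X\|+\beta h|U|$.

For (ii), equation (5) gives

$$D\Pi=\begin{bmatrix}I+Lh\mathcal D+O(h^2)&O(h^2)\\ O(1)&O(h)\end{bmatrix}.$$

Six eigenvalues tend to one and the rest tend to zero. For an eigenvalue $1+Lh\nu$ near one, the Schur complement gives $\det(\nu I-\mathcal D+O(h))=0$. Rouché's theorem completes the proof. ∎

**Lemma 2.** *Let $0<\lambda<1$, and use (2) or (3). For small $h$:*

(i) *every solution eventually satisfies $|\omega|+|\alpha|\le C$, with $C$ independent of the solution;*

(ii) *the preimage under $F$ of a null set is null.*

*Proof.* Consider one body axis, with damping gain $d$. Its command is $u_j=-d\hat\omega_j+\lambda hd\,u_{j-1}-\xi_j$, where the attitude term satisfies $|\xi_j|\le\pi k_r$. For $hd\le1/4$, the quantity $E_j=|\hat\omega_j|+\frac h2|u_{j-1}|$ obeys

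$$E_{j+1}\le(1-hd/2)E_j+\tfrac32\pi k_rh.$$

This bounds $\limsup|\hat\omega_j|$ independently of $h$. The formula for $u_j$ then bounds $\limsup|u_j|$, proving (i).

Since $\partial u_j/\partial u_{j-1}=\lambda hK_\omega$, the expansion (5) and a Schur complement give

$$\det DF=(\lambda h)^3\big(\det K_\omega+O(h)\big) \tag{6}$$

on compact sets where the law is smooth. The map $F$ is analytic on the connected open set $\{\rho<\pi\}$, whose complement is null. By (6), its Jacobian determinant is not identically zero. Thus $F$ is a local diffeomorphism outside a null set, which proves (ii). ∎

We call a solution *regular* if $\rho(t_j)<\pi$ at every sample. By Lemma 2, almost every solution is regular when $\lambda<1$.

### B. Skew-symmetric control

The smooth law serves as a baseline. The proof follows the usual argument for the avoidance of saddle points, as in [13].

**Theorem 1.** *Use (2), and let $0<\lambda<1$. For small $h$, almost every solution converges to $(R,\omega)=(I,0)$.*

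*Proof.* Put $\varepsilon^2=|\omega|^2+\sin^2\rho$ and

$$\mathcal L=\tfrac12\omega^TK_R^{-1}\omega+1-\cos\rho+\beta\sin\rho\;n^T\omega.$$

For small $\beta>0$, the continuous-time closed loop has $\dot{\mathcal L}\le-c\varepsilon^2$. Both its vector field and $\nabla\mathcal L$ are $O(\varepsilon)$. Evaluate $\mathcal L$ and $\varepsilon$ at $X_j$. Once the bound of Lemma 2 holds, Taylor expansion gives

$$\mathcal L_{j+1}-\mathcal L_j\le-ch\varepsilon_j^2+Ch^2(\varepsilon_j^2+|u_{j-1}|^2),\qquad |u_j|^2\le C\varepsilon_j^2+Ch^2|u_{j-1}|^2.$$

Let $\delta_j^2=\varepsilon_j^2+|u_{j-1}|^2$. For a small constant $\beta'>0$, the function $H_j=\mathcal L_j+\beta'h|u_{j-1}|^2$ satisfies $H_{j+1}-H_j\le-ch\delta_j^2$.

Hence $\delta_j\to0$, and $H_j$ decreases to $H_\infty\in\{0,2\}$. Since $1-|\cos\rho|\le\sin^2\rho$, eventually $H_j-H_\infty\le C\delta_j^2$. Therefore $H_j-H_\infty$ and $\delta_j$ decay geometrically. Each step has length $O(\delta_j)$, so the solution converges to a single equilibrium, with $\rho=0$ or $\rho=\pi$.

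At an equilibrium with $\rho=\pi$, the continuous-time linearization is $\ddot\zeta=-K_\omega\dot\zeta+K_Rnn^T\zeta$. It has a positive eigenvalue, given by

$$\nu=n^T(\nu I+K_\omega)^{-1}K_Rn.$$

By Lemma 1(ii) and (6), $DF$ is invertible there and has an eigenvalue outside the unit disc. The threshold on $h$ is uniform in $n$ by compactness.

At such a fixed point, the center-stable manifold theorem [14, Theorem III.7] states that the points whose forward orbits stay in a small ball lie in a submanifold of positive codimension. Finitely many such balls cover these equilibria. Lemma 2(ii) finishes the proof. ∎

### C. Rotation vector control

Near a 180° rotation, write $R=\exp((\pi+x)S(m))$ with $x$ small and $m$ a unit vector. Then $\rho=\pi-|x|$. For $\pm x>0$, law (3) equals

$$\kappa_\pm=-K_\omega\omega+k_y(\pm\pi-x)m-(k_r-k_y)\rho_rn_r. \tag{7}$$

We take gradients in the body frame, so that $\frac{d}{dt}V(R)=\nabla V\cdot\omega$. As in [3], $\nabla\rho=n$ and $\nabla\rho_r=n_r$, and likewise $\nabla x=m$. The mean of the two branches is thus

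$$\tfrac12(\kappa_++\kappa_-)=-K_\omega\omega-\nabla\bar V,\qquad \bar V=\tfrac12k_yx^2+\tfrac12(k_r-k_y)\rho_r^2. \tag{8}$$

Each branch pushes away from 180°, but their mean pulls toward it. We now show that latency can make the controller use the branches equally often.

Rotations about $e_3$ form an invariant set of (3). So do rotations about any fixed axis if $k_y=k_r$ and $d_y=d_r$. On these sets, with $k=k_y$ and $d=d_y$, the dynamics are $\ddot x=\alpha$ with commands

$$u_j=\pi k\,\mathrm{sgn}\,x(t_j)-kx(t_j)-d\dot x(t_j). \tag{9}$$

**Lemma 3.** *For every $\lambda>0$ and small $h$, system (4), (9) has a solution with*

$$x(t+Nh)=-x(t),\qquad x(t_1),\dots,x(t_N)>0,\qquad \max|x|=\tfrac18\pi kN^2h^2+O(h^3).$$

*Proof.* Following the classical method for relay systems [11], we prescribe the signs and verify them afterwards. Let $\epsilon=\lambda-\lfloor\lambda\rfloor$. For an antiperiodic solution, the acceleration between the times $(j-1+\epsilon)h$ and $(j+\epsilon)h$ is $u_{j-N}=-u_j$. With $x((\tau+\epsilon)h)=\pi kh^2y(\tau)$, we must solve

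$$y''=-1+hd\,y'(j-\epsilon)+h^2k\,y(j-\epsilon)\quad\text{on }(j-1,j),\quad 1\le j\le N, \tag{10}$$

subject to $y(N)=-y(0)$ and $y'(N)=-y'(0)$.

This is a linear system in $N+2$ unknowns. At $h=0$ its unique solution is $\tau(N-\tau)/2$. For small $h$ it therefore has a solution $y=\tau(N-\tau)/2+O(h)$.

If $\epsilon>0$, all sample points $j-\epsilon$ lie in $(0,N)$, so the signs are correct. If $\epsilon=0$, then $N\ge2$, and only the sample at $\tau=N$ remains to be checked. Integration by parts gives

$$\begin{aligned}y(N)&=\tfrac12\int_0^N\left(\tfrac N2-\tau\right)y''\,d\tau=\frac{hd}2\sum_{j=1}^N\left(\tfrac N2-j+\tfrac12\right)\left(\tfrac N2-j\right)+O(h^2)\\&=\frac{hd\,N(N^2-1)}{24}+O(h^2),\end{aligned}$$

which is positive for small $h$. ∎

We call this solution *the cycle about $m$*.

**Theorem 2.** *Use (3) with $k_r=k_y=k$ and $d_r=d_y=d$, and let $\lambda>0$. For small $h$, the cycle about each axis is Lyapunov stable, and every solution starting sufficiently near it converges to the cycle about a nearby axis. In particular, there is a nonempty open set of initial states for which*

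$$\rho_r(t)\ge\pi-\tfrac14\pi kN^2h^2\qquad\text{for all }t\ge0.$$

*Proof.* Prescribe $N$ steps of $\kappa_+$ followed by $N$ steps of $\kappa_-$. As the axis varies, the cycles form a two-dimensional manifold of fixed points of $\Pi$.

The Hessian of $\bar V$ is $kmm^T$. The eigenvalues of $\mathcal D$ are therefore $0,0,-d,-d$ and the two roots of $\nu^2+d\nu+k$. By Lemma 1(ii), all but two eigenvalues of $D\Pi$ lie strictly inside the unit disc. The remaining two equal one and belong to the manifold of fixed points.

Choose local coordinates $(\sigma,y)$ in which this manifold is $y=0$. In a suitable norm, $\|y^+\|\le\gamma\|y\|$ with $\gamma<1$, and $\sigma^+-\sigma=O(\|y\|)$. Summing these estimates proves stability and convergence for the prescribed switching.

By Lemma 3, no sample of the cycle has $x=0$. Solutions that remain near it thus have the prescribed signs, and are solutions of the actual closed loop. Finally, if $m\perp e_3$, then $\rho_r=\pi-|x|$ on the cycle, and the last claim follows from stability. ∎

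### D. Proportional tilt-prioritized control

Now let $k_y<k_r$. We call the cycle about $e_3$ the *reversed cycle*. It has zero tilt, and stays within $O(h^2)$ of $R_Y=\mathrm{diag}(-1,-1,1)$.

**Theorem 3.** *Use (3) with $0<k_y<k_r$.*

(i) *For every $\lambda>0$ and small $h$, the equilibrium $(I,0)$ and the reversed cycle are both locally exponentially stable.*

(ii) *For $0<\lambda<1/\sqrt2$ and small $h$, almost every solution converges exponentially to one of these two. In particular, $\rho_r(t)\to0$ from almost every initial state.*

*Proof of (i).* At $I$, apply Lemma 1(i) with all laws equal to (3). The linearization $\ddot\zeta=-K_\omega\dot\zeta-K_R\zeta$ is Hurwitz.

At $R_Y$, the Hessian of $\bar V$ is $\mathrm{diag}(k_r-k_y,\,k_r-k_y,\,k_y)>0$. Lemma 1(i) therefore applies to the switching pattern of Theorem 2, and the unique fixed point is the reversed cycle. As before, nearby solutions have the prescribed signs. ∎

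For the rest of this subsection, $0<\lambda<1/\sqrt2$. We first confine each solution to one of three regions. We then show that the controller must alternate between its branches in the two undesired regions. Near the inverted attitudes, this is possible only on a null set.

#### 1) Where a solution can remain

Let $q$ be a continuous unit quaternion representing $R$. Introduce the complex variables

$$A=q_0+iq_3,\qquad B=q_1+iq_2,$$

and write $v_\perp=v_1+iv_2$ for a vector $v$. Then $|A|=\cos(\rho_r/2)$ and $|\mathrm{Re}\,A|=\cos(\rho/2)$. The quaternion kinematics give

$$\dot A=\tfrac12(i\omega_3A-B\bar\omega_\perp),\qquad \dot B=\tfrac12(A\omega_\perp-i\omega_3B), \tag{11}$$

$$\ddot A=\tfrac12(i\alpha_3A-B\bar\alpha_\perp)-\tfrac14|\omega|^2A. \tag{12}$$

The inverted attitudes form the circle $\Gamma=\{A=0\}$.

Law (3) is $-K_\omega\omega-\nabla V$, where $V=\frac12k_y\rho^2+\frac12(k_r-k_y)\rho_r^2$ is the potential of [3]. Put

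$$s=\mathrm{sgn}\,q_0,\qquad e=\frac A{|A|},\qquad \chi_1=\frac{k_y\rho}{\sin(\rho/2)},\qquad \chi_2=\frac{(k_r-k_y)\rho_r}{\sin(\rho_r/2)},$$

with $\chi_1,\chi_2>0$ extended continuously to zero angle. By (11),

$$(\nabla V)_\perp=B(\chi_1s+\chi_2\bar e),\qquad (\nabla V)_3=\chi_1sq_3. \tag{13}$$

Let $\partial V(R)$ be the convex hull of the limits of (13) at $R$, and consider

$$\dot R=RS(\omega),\qquad \dot\omega\in-K_\omega\omega-\partial V(R). \tag{14}$$

Each limit of (13) is the gradient, for fixed $s$ and $e$, of the locally smooth function

$$2k_y\arccos^2(sq_0)+2(k_r-k_y)\arccos^2\big(\mathrm{Re}(\bar eA)\big).$$

This function touches $V$ from above at $R$. Wherever the Lipschitz function $V(R(t))$ is differentiable, its derivative therefore equals $\xi\cdot\omega$ for every $\xi\in\partial V$. Hence $J=\frac12|\omega|^2+V$ satisfies $\dot J=-\omega^TK_\omega\omega$ almost everywhere along (14). A solution of (14) with constant $J$ must rest at a point where $0\in\partial V$.

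Such a point is $I$, $R_Y$, or a point of $\Gamma$. To see this, let $A\neq0$. The elements of $\partial V$ have the form (13), with $s\in[-1,1]$ allowed when $q_0=0$. The factor $\chi_1s+\chi_2\bar e$ has nonzero real part if $q_0\neq0$, and nonzero imaginary part if $q_0=0$. So $0\in\partial V$ forces $B=0$, and then $q_3=0$ or $q_0=0$.

**Lemma 4.** *For each $\eta>0$ and small $h$, every regular solution eventually stays within $\eta$ of one of the sets $\{(I,0)\}$, $\{(R_Y,0)\}$ and $\Gamma\times\{0\}$.*

*Proof.* We adapt a standard argument for perturbed differential inclusions [15]. Let $\mathcal E$ be the union of the three sets, and take $\eta$ so small that their neighborhoods are separated. If the claim fails, there are $h_l\to0$ and regular solutions that are at distance at least $\eta$ from $\mathcal E$ at arbitrarily late times.

Shift each solution by any time late enough for Lemma 2(i) to apply. The shifted solutions are uniformly Lipschitz, and their accelerations are values of (3) at states $O(h_l)$ away. Since $\partial V$ is bounded and convex-valued with closed graph, a subsequence converges locally uniformly to a solution of (14) [16, Section 1.4].

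Pass to a subsequence on which $\liminf_{t\to\infty}J$ and $\limsup_{t\to\infty}J$ converge, to $J^-$ and $J^+$. Suppose that $J^-<J^+$. Choose $J^-<J_1<J_2<J^+$, with $J_1$ different from the three values of $J$ on $\mathcal E$. For large $l$, there are arbitrarily late intervals on which $J$ starts at $J_1$, stays at least $J_1$, and ends at $J_2$.

Shift the start of such an interval to time zero and take a limit. If the interval lengths have a bounded subsequence, $J$ increases along a solution of (14). Otherwise, a solution of (14) has $J\equiv J_1$. Both are impossible, so $J^-=J^+$.

Every limit taken at sufficiently late times now has constant $J$, and so lies in $\mathcal E$. This contradicts the choice of solutions. ∎

#### 2) Alternation

Near $R_Y$ and $\Gamma$, we scale time by $h$ and displacement by $h^2$. Both cases then lead to the same model. For $a,b>0$, define on $\mathbb C\cong\mathbb R^2$

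$$\Phi(P)=a|P|+b|\mathrm{Re}\,P|,\qquad f(P)=\nabla\Phi(P)=a\frac P{|P|}+b\,\mathrm{sgn}\,\mathrm{Re}\,P.$$

A dot between complex numbers denotes the real inner product.

**Lemma 5.** *There is a constant $C$, depending only on $a$ and $b$, such that for every $\gamma>0$ there is $\eta>0$ with the following property. Let $P(\tau)$ be bounded, $C^1$ and piecewise $C^2$. Write $P_j=P(j)$ and $f_j=f(P_j)$. Suppose that, for all large $j$, $\mathrm{Re}\,P_j\ne0$ and*

$$|P''-f_j|\le\eta\quad\text{on }(j+\lambda,\,j+1+\lambda). \tag{15}$$

*Then, for all large $j$, $|P_j|+|P'(j)|\le C$, and $(f_j,f_{j+1})$ is within $\gamma$ of $\pm(a+b)(1,-1)$.*

*Proof.* We first establish the bound. Take $\eta\le a/4$ and let $\mu=\limsup|P|$. Since $|P''|\le2a+b$, Landau's inequality gives $\limsup|P'|\le2\sqrt{(2a+b)\mu}$.

Suppose that $\mu$ is large, and take a late time $\tau$ with $|P(\tau)|$ close to $\mu$. On $[\tau-3,\tau+3]$, the direction of $P$ differs from $e=P(\tau)/|P(\tau)|$ by $O(\mu^{-1/2})$. As $f(P)\cdot P/|P|\ge a$, we obtain $e\cdot P''\ge a/2$ on $[\tau-1,\tau+1]$. Thus

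$$|P(\tau-1)|+|P(\tau+1)|\ge2|P(\tau)|+a/2,$$

which contradicts the definition of $\mu$. Hence $\mu$ is bounded in terms of $a$ and $b$, and so is $\limsup|P'|$.

If the second assertion failed, we could let $\eta\to0$, shift late indices where it fails to zero, and pass to a limit. This gives a bounded $P$ on all of $\mathbb R$, with $P''=f_j$ on $(j+\lambda,j+1+\lambda)$ and $(P_j,f_j)$ in the closure of the graph of $f$. It suffices to show that any such solution has $f_j=\pm(-1)^j(a+b)$.

On the closure of the graph, $f_j=ae+bs$ for some $|e|=1$ and $s=\pm1$ with $s\,\mathrm{Re}\,e\ge0$. Moreover,

$$f_j\cdot P_j=\Phi(P_j),\qquad |f_j\cdot Z|\le\Phi(Z)\quad\text{for all }Z. \tag{16}$$

Put

$$p_j=P(j+\lambda),\quad v_j=p_j-p_{j-1},\quad g_j=f_j+f_{j-1},\quad r=\tfrac12\lambda(1-\lambda).$$

Since $P$ is piecewise quadratic,

$$g_j=2(v_{j+1}-v_j),\qquad P_j=p_j-\lambda v_j-rf_{j-1}. \tag{17}$$

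By (16), $g_j\cdot P_j\ge0$. This is an inequality of Zames–Falb type for odd monotone nonlinearities [17]. To use it, note that

$$\begin{aligned}g_j\cdot p_j&=2v_{j+1}\cdot p_j-2v_j\cdot p_{j-1}-2|v_j|^2,\\ g_j\cdot v_j&=|v_{j+1}|^2-|v_j|^2-|v_{j+1}-v_j|^2,\\ g_j\cdot f_{j-1}&=2|v_{j+1}-v_j|^2+\tfrac12\big(|f_{j-1}|^2-|f_j|^2\big).\end{aligned}$$

Define

$$W_j=2v_j\cdot p_{j-1}+(2\lambda^2-\lambda)|v_j|^2+\tfrac r2|f_{j-1}|^2.$$

The three identities, together with (17) and the parallelogram law, give

$$W_{j+1}-W_j=g_j\cdot P_j+(2-4\lambda^2)|v_j|^2+\lambda^2|v_j+v_{j+1}|^2. \tag{18}$$

Because $\lambda<1/\sqrt2$, the bounded sequence $W_j$ is nondecreasing and $\sum_j|v_j|^2<\infty$. Hence $v_j\to0$ and $g_j\to0$ as $j\to\pm\infty$.

In either limit, (17) gives $P_j-P_{j+1}=2rf_j+o(1)$. Also, by (16),

$$f_j\cdot(P_j-P_{j+1})=\Phi(P_j)+\Phi(P_{j+1})+o(1)\ge\Phi(P_j-P_{j+1})+o(1).$$

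Every accumulation point $f_*=ae+bs$ of $(f_j)$ thus satisfies $|f_*|^2\ge\Phi(f_*)$. On the other hand, $|f_*|^2=a\,e\cdot f_*+b|\mathrm{Re}\,f_*|$. Therefore $e\cdot f_*=|f_*|$. Since $b>0$, this forces $e$ to be real, and $f_*=\pm(a+b)$.

It follows that $W_j$ has the same limit $\frac r2(a+b)^2$ at both ends, so it is constant. By (18), $v_j\equiv0$. Hence $g_j\equiv0$ and $f_j=\pm(-1)^j(a+b)$. ∎

#### 3) Escape from the inverted attitudes

**Lemma 6.** *There is $\eta>0$ such that, for small $h$, the regular solutions that eventually stay within $\eta$ of $\Gamma\times\{0\}$ have initial states in a null set.*

*Proof.* For such a solution, put $P(\tau)=A(h\tau)/h^2$. By (12) and (13), it satisfies (15) with error $O(\eta)$ and with

$$a=\tfrac\pi2(k_r-k_y),\qquad b=\tfrac\pi2k_y.$$

At the sample $t_j$, introduce

$$Q=-\frac{B\bar\omega_\perp}{2h},\qquad T=-\frac{B\bar u_{j-1,\perp}}2,\qquad z=(P,Q,T,\omega_3,u_{j-1,3}).$$

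Together with $\arg B$, these are coordinates on the quaternion lift of the state space near $\Gamma$. The closed loop is invariant under multiplying $B$, $\omega_\perp$ and $u_\perp$ by a common phase. The evolution of $z$ is therefore independent of $\arg B$.

By (11), $P'=Q+\frac i2h\omega_3P$. Lemmas 2 and 5 now give a constant $C_1$ with the following property. For any $0<\gamma\le1/4$, if $\eta$ and $h$ are small enough, the solution eventually satisfies

$$|z_j|\le C_1,\qquad |\mathrm{Im}\,P_j|\le\gamma|\mathrm{Re}\,P_j|,\qquad \mathrm{sgn}\,\mathrm{Re}\,P_j=\pm(-1)^j. \tag{19}$$

Let $\Lambda_\pm$ be the Borel sets of $z_0$ whose orbits satisfy (19) for all $j\ge0$. By Lemma 2(ii), it suffices to show that they are null. We show that neither contains two points that differ only in $\mathrm{Im}\,P$. Fubini's theorem then applies.

In the scaled variables, (1) and (11) depend smoothly on $h$, and $B$ is constant at $h=0$. Integration over one sample gives

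$$\begin{aligned}P^+&=P+Q+\lambda(1-\lambda/2)T+c_0f(P)+O(h),\\ Q^+&=Q+\lambda T+(1-\lambda)f(P)+O(h),\\ T^+&=f(P)+O(h),\\ \omega_3^+&=\omega_3+O(h),\qquad u_3^+=-d_y\omega_3+O(h),\end{aligned} \tag{20}$$

where $c_0=(1-\lambda)^2/2$. For a fixed sign of $\mathrm{Re}\,P$, the remainders are Lipschitz in $(z,P/|P|)$ with constant $O(h)$. This holds because $\chi_1$, $\chi_2$ and $|B|$ are Lipschitz in $A=h^2P$ near $A=0$.

Consider the difference of two orbits in the same set $\Lambda_\pm$. Write $(p,w,\vartheta)$ for the imaginary parts of $\Delta(P,Q,T)$, and $y$ for the other five real components of $\Delta z$. Without the terms $f(P)$ and $O(h)$, the map (20) is linear. It acts separately on these two groups and has spectral radius one. Put $c_1=c_0a/(8C_1)$, and choose a norm $\|y\|\ge|y|$ in which its action on $y$ has norm at most $1+c_1$. This choice is independent of $\gamma$ and $h$.

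We claim that the cone

$$p>0,\qquad 0\le w,\vartheta\le4p/c_0,\qquad \|y\|\le p \tag{21}$$

is invariant. The segment between the two values of $P$ lies in one of the two convex sectors of (19). On it, the derivative of $f$ is $a\ell\ell^T/|P|$, where $\ell$ is the unit normal to $P$ with $|\mathrm{Re}\,\ell|\le\gamma\,\mathrm{Im}\,\ell$. In the cone, $\ell\cdot\Delta P\ge(1-\gamma)p\,\mathrm{Im}\,\ell$. Integrating along the segment gives

$$\phi:=\mathrm{Im}\,\Delta f\ge\frac{ap}{2C_1},\qquad |\mathrm{Re}\,\Delta f|\le\gamma\phi. \tag{22}$$

In particular $|\Delta z|\le C\phi$, so the remainders in (20) differ by $O(h)\phi$. For small $h$,

$$\begin{aligned}p^+&\ge p+w+\tfrac\lambda2\vartheta+\tfrac{c_0}2\phi,\\ 0&\le w^+\le w+\lambda\vartheta+2\phi,\qquad 0\le\vartheta^+\le2\phi,\\ \|y^+\|&\le(1+c_1)p+C(\gamma+h)\phi.\end{aligned}$$

The first two lines give $w^+,\vartheta^+\le4p^+/c_0$. The first line and (22) also give

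$$p^+\ge(1+c_1)p+\tfrac{c_0}4\phi.$$

Thus $\|y^+\|\le p^+$ once $\gamma$ and $h$ are small, which proves the claim.

Two points that differ only in $\mathrm{Im}\,P$ have, in one order, a difference in (21). Then $p$ grows at least like $(1+c_1)^j$, contradicting (19). ∎

#### 4) Proof of Theorem 3(ii)

Choose $\eta$ small, and then $h$ small. By Lemmas 2, 4 and 6, almost every solution is regular and eventually stays within $\eta$ of $(I,0)$ or of $(R_Y,0)$. In the first case, it converges exponentially to the equilibrium by Lemma 1(i).

In the second case, take the real part of (12) and use (13). While $u_j$ acts,

$$\ddot q_0=\tfrac\pi2k_y\,\mathrm{sgn}\,q_0(t_j)+O(\eta).$$

Apply Lemma 5 to the real function $P(\tau)=q_0(h\tau)/h^2$, with $a=b=\pi k_y/4$. It shows that the sign of $q_0(t_j)$ eventually changes at every sample.

The solution therefore follows the prescribed pattern $\kappa_+,\kappa_-,\kappa_+,\dots$. It lies in the contraction domain of Lemma 1(i), because $\mathcal B$ is independent of $h$ and the commands obey Lemma 2(i). Hence it converges exponentially to the unique periodic solution there, which is the reversed cycle. ∎

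## IV. Performance

For $0<\lambda<1$ we have $N=1$, and the solution of (10) is a multiple of $\tau(1-\tau)$. At each sample, the cycle's distance from 180° is

$$|x(t_j)|=\frac{\pi kh^2\lambda(1-\lambda)}{2+hd(2\lambda-1)+h^2k\lambda(1-\lambda)}. \tag{23}$$

This margin vanishes at $\lambda=0$, which is why the results require a positive latency.

To illustrate the scale, take $h=20$ ms and $\lambda=1/2$. With the tilt gain $4\,\mathrm s^{-2}$ of [3] on all axes, (23) gives $6.3\times10^{-4}$ rad for the inverted cycle. With the yaw gain $1\,\mathrm s^{-2}$ of [3], it gives $1.6\times10^{-4}$ rad for the reversed cycle. The vehicle hardly rotates, while its commands alternate between approximately $\pi k$ and $-\pi k$.

The reversed cycle is exponentially stable and has a positive sign margin, so sufficiently small measurement errors do not release the vehicle from it. However, the margin (23) is only of order $h^2$, and realistic noise may well exceed it. We make no claim about how often capture occurs in flight.

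## V. Discussion and conclusion

Latency changes the comparison of the controllers in [3]. For small $h$, the results are as follows.

| Controller | Latency ratio | Behavior |
|---|---|---|
| Skew-symmetric | $0<\lambda<1$ | Almost every state recovers fully |
| Rotation vector, equal gains | $\lambda>0$ | An open set of states stays upside down |
| Tilt-prioritized | $\lambda>0$ | An open set of states keeps a reversed heading |
| Tilt-prioritized | $0<\lambda<1/\sqrt2$ | Almost every state recovers the thrust direction |

The difference between the two discontinuous laws comes from the shape of their singularities. The rotation vector jumps across a surface, and a delayed controller can straddle that surface stably. The tilt axis is singular along a circle. An oscillation across this circle leaves one transverse direction free, and the tilt term expands that direction. The expansion is present whenever $k_r>k_y$, although the required sampling rate depends on the gains.

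We have not quantified the thresholds on $h$, and the model omits saturation and motor dynamics. The restriction $\lambda<1/\sqrt2$ comes from (18). We do not know whether the thrust direction recovers almost globally for longer latencies. Where the heading must also be recovered, the results give a further reason to use hysteresis as in [7].
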